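# Dimension-Free Distributionally Robust Coresets for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a subset of the training data that is kept for later retraining. If the deployment distribution is unknown, the retrained model must be reliable on individual examples, because a covariate shift can concentrate on any of them. Existing dimension-free guarantees of this kind for classifiers rely on convexity. We show that convexity is unnecessary. A dataset that a network separates with normalized margin $\gamma$ has a subset of size $\exp\tilde O(\gamma^{-8})$ on which every maximum-margin network classifies the entire dataset correctly. The same holds for importance-weighted training with sufficiently small weight decay. The size bound is independent of the sample size, dimension, width, depth and magnitude of the shift. One subset, computed without training, serves all homogeneous architectures that attain the margin. If one projection of the first layer is allowed after training, then size $\exp\tilde O(\gamma^{-4})$ suffices for any network that fits the subset with margin $\gamma$, however it was trained. We prove that the exponents 8 and 4 are optimal for these theorems. We also prove that two-layer ReLU networks need coresets of size $\exp\Omega(\gamma^{-2})$, whereas $O(\gamma^{-2})$ suffices for kernel machines.

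## 1 Introduction

Coreset selection replaces a dataset with a small part of it on which training still succeeds. Support vector machines are the classical example. If the data have margin $\gamma$, some $O(\gamma^{-2})$ examples determine a classifier that is correct on all the others, whatever their number and dimension (Har-Peled et al., 2007).

Such a guarantee matters most when the deployment environment is uncertain. A random subset of size $m$ can miss a region of mass about $1/m$. This is harmless on average, but a covariate shift may move the whole test distribution into that region.

Tanaka et al. (2025) formulated this issue as *distributionally robust coreset selection* (DRCS). A subset is chosen first, a model is retrained on it with importance weights that are revealed later, and the worst-case classification error is evaluated. Their analysis uses strong convexity to enclose the retrained parameter in a ball. It gives no bound on the required subset size, it deteriorates as the regularization weakens, and it reaches deep learning only through frozen features or the neural tangent kernel (NTK). This leaves a basic question open: does a network that learns its features have a robust coreset of bounded size?

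We prove that it does. Our method covers the data in a tree of low-dimensional projections. Any first layer of bounded Frobenius norm determines a short path in this tree. At some node of the path, the projected network behaves on all the data as the original network behaves on the coreset. A maximum-margin network cannot afford to spend norm outside a suitable subspace on this path, so it needs no projection.

### 1.1 Contribution

- We construct coresets for deep networks whose size depends only on the margin (Theorem 3.1). They hold simultaneously over architectures and importance weights.
- We derive a bound on the worst-case test error (Corollary 3.2) and a dimension-free mistake bound for maximum-margin networks on arbitrary sequences (Corollary 3.3).
- We prove lower bounds with matching exponents (Theorem 3.4) and an exponential separation between two-layer ReLU networks and kernel machines (Theorem 3.5).

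| Model trained on the coreset | Sufficient size | Necessary size |
|---|---|---|
| Any network and training method, followed by one projection | $\exp\tilde O(\gamma^{-4})$ | $\exp\Omega(\gamma^{-4})$ |
| Homogeneous networks of maximum margin, on the coreset or any superset | $\exp\tilde O(\gamma^{-8})$ | $\exp\Omega(\gamma^{-8})$ |
| Two-layer ReLU networks of maximum margin | $\exp\tilde O(\gamma^{-8})$ | $\exp\Omega(\gamma^{-2})$ |

Here $\tilde O$ hides one factor of $\log(2/\gamma)$.

## 2 Problem Settings

### 2.1 Preliminaries and Notations

An *example* is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. A *dataset* is a finite sequence of examples, and its subsets inherit the order. A function $f$ *errs* on $(x,y)$ if $yf(x)\le0$. Its margin on a set $A$ is
$$\operatorname{mar}(f,A)=\inf_{(x,y)\in A}yf(x).$$
We write $\|\cdot\|_F$ for the Frobenius norm, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\sigma(a)=\max\{a,0\}$.

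### 2.2 Applicable Class of Models

A *normalized network* is a function $h=g\circ W$, where the first layer $W\in\mathbb R^{k\times d}$ satisfies $\|W\|_F\le1$ and the *head* $g:\mathbb R^k\to\mathbb R$ is 1-Lipschitz. The width $k$ is arbitrary, and the head contains all later layers.

An *architecture* $\mathcal G$ is any set of positively homogeneous heads, meaning that $g(a\xi)=ag(\xi)$ for $a\ge0$. Its best margin on $A$ is
$$\Gamma_{\mathcal G}(A)=\sup\{\operatorname{mar}(g\circ W,A):g\in\mathcal G,\ \|W\|_F\le1\}.$$
A network attaining the supremum is a *maximum-margin network* on $A$.

### 2.3 Distributionally Robust Coreset Selection

Given a subset $C$ and positive weights $w$, retraining minimizes
$$P_{C,w}(R,h)=\frac{\sum_{i\in C}w_i\,\ell\big(y_iRh(x_i)\big)}{\sum_{i\in C}w_i}+\lambda\rho(R)\tag{1}$$
over scales $R\ge0$ and normalized networks $h$ of $\mathcal G$. It returns the model $Rh$. The loss is either $\ell(a)=\sigma(1-a)$ or $\ell(a)=\log(1+e^{-a})$. The penalty $\rho$ is nonnegative, continuous and strictly increasing. We call $w$ *$\omega$-admissible* if $w_i\ge\omega\sum_{j\in C}w_j$ for all $i\in C$. For instance, weights in $[1/B,B]$ are admissible with $\omega=1/(B^2|C|)$.

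The training data need not be separable. We take a normalized *reference network* $h_0$, such as one trained on all the data, and let $T$ consist of the training examples with $yh_0(x)\ge\gamma$. The goal is a small $C\subseteq T$ such that the retrained model is correct on all of $T$ for all admissible weights. Under any reweighting of the data, its error is then at most the $\gamma$-margin error of the reference.

### 2.4 A Working Example: ReLU Networks with Weight Decay

Consider $f(x)=W_L\sigma(\cdots\sigma(W_1x))$ with any fixed widths and the penalty $\frac\lambda2\sum_l\|W_l\|_F^2$. Let $\mathcal G$ consist of the heads with $\|W_l\|_F\le1$ for $l\ge2$. Then $f=Rh$ for a normalized network $h$ and $R=\prod_l\|W_l\|_F$.

By the AM–GM inequality, $\frac12\sum_l\|W_l\|_F^2\ge\frac L2R^{2/L}$, with equality after rescaling the layers. Every global minimizer of the weight-decay objective therefore minimizes (1) with $\rho(R)=\frac L2R^{2/L}$. The case $L=1$ is the $L_2$-regularized model of Tanaka et al. (2025).

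## 3 Proposed Method

### 3.1 Coreset Selection by a Tree of Projections

Fix a resolution $\delta\in(0,1]$ and a depth $t$. For a subspace $V$, define $\mathcal N(V)\subseteq T$ by scanning $T$ in order. An example $(x,y)$ is kept unless an already kept example $(c,y)$ with the same label satisfies $\|\Pi_V(x-c)\|\le\delta$.

**Algorithm 1.**

1. Create a root node with subspace $\{0\}$ at depth 0.
2. Give each node $V$ of depth less than $t$ one child $V+\operatorname{span}(c)$ for each $(c,y)\in\mathcal N(V)$.
3. Output the union $C$ of the sets $\mathcal N(V)$ over all nodes.

The algorithm uses no model. Its *certified set* $\mathcal U$ consists of all examples $(x,y)$ such that, at every node $V$, some $(c,y)\in\mathcal N(V)$ satisfies $\|\Pi_V(x-c)\|\le\delta$. By construction, $T\subseteq\mathcal U$.

#### 3.1.1 Main Theorem

**Theorem 3.1.** *Let $\gamma\in(0,1]$ and let $T$ be a nonempty dataset.*

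**(a) Arbitrary training.** *Run Algorithm 1 with $\delta=\gamma/4$ and $t=\lceil16\gamma^{-2}\rceil$. Then $|C|\le\exp O(\gamma^{-4}\log(2/\gamma))$. For every normalized network $g\circ W$, one can compute from $C$ and $W$ an orthogonal projection $\Pi$ of rank at most $t$ such that*
$$\operatorname{mar}(g\circ W\Pi,\ \mathcal U)\ \ge\ \operatorname{mar}(g\circ W,\ C)-\gamma/2 .$$

**(b) Maximum-margin training.** *Put $\eta=\gamma^2/200$, and run Algorithm 1 with $\delta=\gamma^3/200$ and $t=\lceil400\gamma^{-4}\rceil$. Then*
$$|C|\le M(\gamma)=\exp O\big(\gamma^{-8}\log(2/\gamma)\big).$$
*Let $\mathcal G$ be any architecture with $\Gamma_{\mathcal G}(T)\ge\gamma$. Every normalized network $h$ of $\mathcal G$ with $\operatorname{mar}(h,C)\ge(1-\eta)\Gamma_{\mathcal G}(T)$ satisfies*
$$\operatorname{mar}(h,\mathcal U)\ge\tfrac12\operatorname{mar}(h,C)>0.\tag{2}$$
*In particular, (2) holds for every maximum-margin network on every $C'$ with $C\subseteq C'\subseteq T$.*

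**(c) Weighted retraining.** *For each $\omega\in(0,1]$ there is $\lambda_0>0$, depending only on $\gamma,\omega,\ell,\rho$, with the following property. For $\mathcal G$ and $C'$ as in (b), every $\omega$-admissible $w$ on $C'$, and every $\lambda\in(0,\lambda_0]$, each minimizer $(R,h)$ of $P_{C',w}$ has $R>0$ and satisfies (2).*

For fixed $\gamma$, Algorithm 1 takes $O(|T|d)$ arithmetic operations. Part (a) needs neither homogeneity nor optimality, and the projection does not increase $\|W\|_F$.

Parts (a) and (b) extend to $K$ classes with the same proofs. Replace $yg(Wx)$ by a score $g(Wx,y)$ that is 1-Lipschitz, and for (b) homogeneous, in its first argument. The size bound grows by a factor of at most $K^{t+1}$.

#### 3.1.2 Proof Sketch

The complete proof is in Appendices A and B.

1. Each node has dimension at most $t$, so it contributes a number of examples that is independent of $d$ and $|T|$.
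2. Given $W$, descend the tree by following the kept example $c$ with the largest residual $\|W(I-\Pi_V)c\|$. The squared residuals sum to at most $\|W\|_F^2$, so one of them is small.
3. At that node, every certified $x$ has a kept $c$ of the same label with $W\Pi_Vx\approx W\Pi_Vc\approx Wc$. This gives (a).
4. If $W$ had substantial norm outside $V$, rescaling $W\Pi_V$ would beat the best margin on $T$. Hence $W\approx W\Pi_V$ for a nearly optimal network, which gives (b).
5. For small $\lambda$, minimizers of (1) have nearly optimal margin uniformly in the weights, which gives (c).

### 3.2 Upper Bound for the Worst-Case Test Error

In the setting of Theorem 3.1(b) and (c), every retrained model has error at most $\mathbb Q(\mathcal U^c)$ under every test distribution $\mathbb Q$. This bound can be evaluated without retraining.

For example, suppose that a fraction $p$ of $n'$ validation examples lies outside $\mathcal U$. For validation weights with $\sum_iw'_i=n'$ and $\|w'-\mathbf 1\|\le Q$, the Cauchy–Schwarz inequality bounds the weighted error by
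$$p+Q\sqrt{p(1-p)/n'}.$$
This has the form of Theorem 3.3 of Tanaka et al. (2025), with membership in $\mathcal U$ replacing their duality-gap test. The next result shows that $\mathcal U$ eventually covers almost all examples on which the reference is confident.

**Corollary 3.2.** *Let $n$ training examples be drawn independently from $\mathbb P$, and let $h_0$ be fixed independently of them. Put $H=\{(x,y):yh_0(x)\ge\gamma\}$, and construct $\mathcal U$ from the training examples in $H$ as in Theorem 3.1(b). Then*
$$\mathbb E\sup_{\mathbb Q}\big[\mathbb Q(\mathcal U^c)-\mathbb Q(H^c)\big]\le\sqrt{\frac{B\,M(\gamma)}{n+1}},$$
*where the supremum is over all $\mathbb Q$ with $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le B$.*

Thus the worst-case excess error vanishes as $n$ grows, while the number of stored examples stays bounded. A bound also holds when the inputs drift arbitrarily over time.

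**Corollary 3.3.** *Let $T$ be any sequence of examples with $\Gamma_{\mathcal G}(T)\ge\gamma$. A learner that predicts each label with a maximum-margin network of $\mathcal G$ on the preceding examples errs at most $M(\gamma)$ times.*

### 3.3 Lower Bounds on the Coreset Size

Both exponents in Theorem 3.1 are optimal.

**Theorem 3.4.** *There is $c>0$ such that the following hold for all sufficiently small $\gamma$.*

**(a)** *There is a dataset $T$, fitted with margin $\gamma$ by a normalized network, with the following property. For every $C\subseteq T$ with $|C|\le\exp(c\gamma^{-4})$, some normalized network $g\circ W$ has margin at least $\gamma$ on $C$, while $g\circ W'$ errs on an example of $T$ for every $W'$ with $\|W'\|_F\le1$.*

**(b)** *There are a dataset $T$ and an architecture $\mathcal G$ with $\Gamma_{\mathcal G}(T)\ge\gamma$ and the following property. Every $C\subseteq T$ with $|C|\le\exp(c\gamma^{-8})$ has a superset $C'\subseteq T$ such that every maximum-margin network on $C'$ errs on an example of $T$. Moreover, the learner of Corollary 3.3 can be forced to err at least $\exp(c\gamma^{-8})$ times.*

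The proof, in Appendix C, uses specially designed heads. Exponential size is also necessary for the most familiar nonlinear architecture.

**Theorem 3.5.** *There is $c>0$ such that the following holds for two-layer ReLU networks of any width at least 3 and all sufficiently small $\gamma$. Some dataset $T$ has best margin at least $\gamma$, and every nonempty $C\subseteq T$ with $|C|\le\exp(c\gamma^{-2})$ has a maximum-margin network $h$ with*
$$\operatorname{mar}(h,T)<\tfrac12\operatorname{mar}(h,C).$$
*With adversarial tie-breaking, the learner of Corollary 3.3 can be forced to err at least $\exp(c\gamma^{-2})$ times.*

The proof is in Appendix D. For any kernel bounded by 1, including a normalized NTK, $O(\gamma^{-2})$ examples suffice to retain half the margin. Coreset size bounds for kernels therefore do not carry over to networks that learn their features.

## 4 Related Works and Limitations

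### 4.1 Related Works

**Coresets for convex models.** The closest positive results are the coresets for enclosing balls and maximum-margin hyperplanes (Bădoiu & Clarkson, 2003; Har-Peled et al., 2007; Clarkson, 2010), together with the dimension-free Helly theorem for convex sets (Adiprasito et al., 2020). Dimension-free sampling bounds for regularized classification (Alishahi & Phillips, 2024; Alishahi et al., 2026) concern the average loss of linear and kernel models.

**Selection for nonlinear models.** Covering the input or feature space gives pointwise guarantees, at a size exponential in its intrinsic dimension (Gottlieb et al., 2014; Sener & Savarese, 2018). Sample compression for real-valued classes reconstructs an ensemble instead of one retrained model (Hanneke et al., 2019). Hanneke et al. (2025) show that a bounded selection works for every empirical risk minimizer only if the class has finite star number, which already fails for halfspaces.

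Pick-to-Learn repeatedly adds a badly predicted example and retrains (Paccagnan et al., 2023). Corollary 3.3 bounds the length of such a loop for maximum-margin networks. Zhou (2026) observes that rankings of selected subsets can change with the architecture, which motivates guarantees that hold across architectures. We know of no earlier dimension-free bound like Theorem 3.1, even for two-layer networks.

**Online learning.** Regret and mistake bounds for networks are known (Rakhlin et al., 2015; Daniely et al., 2025). They come from minimax arguments or specially constructed learners. Corollary 3.3 concerns ordinary maximum-margin retraining.

**Borrowed techniques.** Branching over a tree whose depth is bounded by a potential is the idea behind the clustering coresets of Bădoiu et al. (2002). The recurrence in the proof of part (b) is familiar from Frank–Wolfe analyses (Clarkson, 2010). Part (c) adapts the margin-maximization argument of Rosset et al. (2003) and Wei et al. (2019). Corollary 3.2 uses the leave-one-out argument of Vapnik & Chervonenkis (1974).

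### 4.2 Limitations

The size bounds are structural and far exceed practical dataset sizes. The exponent 8 is proved optimal for general architectures, for the guarantee that includes supersets and for the mistake bound. For two-layer ReLU networks we only locate the exponent between 2 and 8.

The first layer must be fully connected, although it may act on fixed features. The threshold $\lambda_0$ decreases with the smallest normalized weight, so part (c) concerns weak regularization and positive weights.

The projection in part (a) cannot be omitted for networks that are only locally optimal. Ignoring a common scaling, label all the points $\pm e_0$, $\pm(e_0+e_j)$ and $\pm(e_0+e_j/2)$, $1\le j<d$, as positive, and omit one pair $\pm(e_0+e_i/2)$. The two-neuron network $|\langle e_0-2e_i,x\rangle|$ equals 1 on the remaining points and vanishes on the omitted pair. It has locally minimal norm. Indeed, nearby networks have the same activation pattern, so their first neuron $v$ must satisfy $v_0\ge1$ and $v_0+v_i\le-1$, and symmetrically for the second.

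## 5 Conclusions

Deep networks have distributionally robust coresets whose size is bounded in terms of the margin alone. A Frobenius norm constraint on the first layer takes the place of strong convexity, and one subset works across architectures and shifts. Learning the features raises the required size from polynomial to exponential in the inverse margin, and we determined the exponents for general architectures. The exact exponent for standard ReLU networks remains open.

## A Proofs of General Lemmas

**Lemma A.1.** *Algorithm 1 has the following properties.*

1. *$|C|\le2m_0^{t+1}$, where $m_0=2(3/\delta)^t$.*
2. *Deleting unselected examples changes neither the tree nor any of its sets $\mathcal N(V)$. In particular, the tree can be rebuilt from $C$.*
3. *If an example is appended to $T$, all selected examples remain selected. The new example is selected if it lies outside the previous certified set.*

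*Proof.* Within $\mathcal N(V)$, the projections of examples with the same label are more than $\delta$ apart in the unit ball of $V$. A volume comparison gives $|\mathcal N(V)|\le2(1+2/\delta)^t\le m_0$. There are at most $1+m_0+\dots+m_0^t\le2m_0^t$ nodes, which proves 1.

An example that a scan does not keep has no effect on that scan. Induction on the depth proves 2.

Appending an example only extends each scan. By induction on the depth, every old node and every kept example persists. If the new example is not certified, the scan at some old node keeps it. This proves 3. ∎

Now fix $W$ with $\|W\|_F\le1$, and set $V_0=\{0\}$. For $s=0,\dots,t$, write $\Pi_s=\Pi_{V_s}$ and define
$$\Delta_s=\max_{(c,y)\in\mathcal N(V_s)}\|W(I-\Pi_s)c\|,\qquad V_{s+1}=V_s+\operatorname{span}(c_s),$$
where $c_s$ attains the maximum. Then $V_0,\dots,V_t$ are nodes of the tree. For $0\le s\le t+1$, put $r_s=\|W(I-\Pi_{V_s})\|_F^2$.

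**Lemma A.2.** *For $0\le s\le t$ and every 1-Lipschitz $g$,*
$$r_{s+1}\le r_s-\Delta_s^2,\tag{3}$$
$$\operatorname{mar}(g\circ W\Pi_s,\mathcal U)\ge\operatorname{mar}(g\circ W,C)-\Delta_s-\delta.\tag{4}$$

*Proof.* Let $v=(I-\Pi_s)c_s$, so $\|v\|\le1$. If $v=0$, then $\Delta_s=0$ and (3) is immediate. Otherwise $r_s-r_{s+1}=\|Wv\|^2/\|v\|^2\ge\Delta_s^2$.

For $(x,y)\in\mathcal U$, choose $(c,y)\in\mathcal N(V_s)$ with $\|\Pi_s(x-c)\|\le\delta$. Then
$$\|W\Pi_sx-Wc\|\le\|W\Pi_s(x-c)\|+\|W(I-\Pi_s)c\|\le\delta+\Delta_s.$$
Since $(c,y)\in C$ and $g$ is 1-Lipschitz, (4) follows. ∎

## B Proofs of Sections 3.1 and 3.2

### B.1 Proof of Theorem 3.1

The size bounds follow from Lemma A.1(1).

**Part (a).** By (3), $\sum_{s=0}^t\Delta_s^2\le1$. Hence some $s$ has $\Delta_s\le(t+1)^{-1/2}\le\gamma/4$. Take $\Pi=\Pi_s$ and apply (4). By Lemma A.1(2), this projection is computable from $C$ and $W$.

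**Part (b).** Write $h=g\circ W$, $\Gamma=\Gamma_{\mathcal G}(T)$, $\mu=\operatorname{mar}(h,C)$ and $\tau=\gamma^2/25$. Then $\eta=\tau/8$ and $\delta\le\Gamma\tau/8$.

We have $\|W\Pi_s\|_F^2\le1-r_s$. Homogeneity and the definition of $\Gamma$ therefore give
$$\operatorname{mar}(g\circ W\Pi_s,T)\le\Gamma\sqrt{1-r_s}\le\Gamma(1-r_s/2).$$
Combining this with (4), $T\subseteq\mathcal U$ and $\mu\ge(1-\eta)\Gamma$ yields
$$\Delta_s\ge\Gamma(r_s/2-\tau/4).$$

Suppose that $r_s\ge\tau$ for all $s\le t$. Then $\Delta_s\ge\gamma r_s/4$, and (3) gives $r_{s+1}\le r_s(1-\gamma^2r_s/16)$. Thus $1/r_{s+1}\ge1/r_s+\gamma^2/16$ for $s<t$. It follows that $1/r_t>t\gamma^2/16\ge1/\tau$, a contradiction.

So some $s\le t$ has $\sqrt{r_s}<\gamma/5$. For this $s$ we have $\Delta_s\le\gamma/5$, and $|h(x)-g(W\Pi_sx)|\le\gamma/5$ on the unit ball. By (4),
$$\operatorname{mar}(h,\mathcal U)\ge\mu-2\gamma/5-\delta\ge\mu-0.405\gamma\ge\mu/2,$$
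where the last step uses $\mu\ge0.995\gamma$.

Finally, a maximum-margin network on $C'$ has margin at least $\Gamma_{\mathcal G}(C')\ge\Gamma$ on $C$, so it meets the hypothesis.

**Part (c).** Let $(R,h)$ be a minimizer, and now put $\mu=\operatorname{mar}(h,C')$. By (b), it suffices to prove that $R>0$ and $\mu\ge(1-\eta)\Gamma$. Admissibility implies that the loss term in (1) is at least $\omega\ell(R\mu)$.

*Hinge loss.* Set $\lambda_0=\omega\eta/\rho(1/\gamma)$. A normalized network with margin $\mu'>0$ on $T$ has zero loss at scale $1/\mu'$. Letting $\mu'\to\Gamma$ shows that the minimum of (1) is at most $\lambda\rho(1/\Gamma)$. Therefore $R\le1/\Gamma$ and
$$\omega(1-R\mu)\le\lambda\rho(1/\gamma)\le\omega\eta.$$
Hence $R\mu\ge1-\eta$, and both claims follow.

*Logistic loss.* Put $R_0=\log(4/\omega)/(\eta\gamma)$. Choose $R_1>0$ with $\ell(R_1\gamma)\le\ell(R_0)/3$, and set $\lambda_0=\ell(R_0)/(3\rho(R_1))$.

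Networks of scale $R_1$ whose margins approach $\Gamma$ show that the minimum of (1) is at most $\frac23\ell(R_0)$. Since $|h|\le1$ on the unit ball, the objective is at least $\ell(R)$. Hence $R\ge R_0$.

Comparison with the same networks at scale $R$ gives $\omega\ell(R\mu)\le\ell(R\Gamma)$. Using $\frac12\min\{1,e^{-a}\}\le\ell(a)\le e^{-a}$, we obtain
$$\min\{1,e^{-R\mu}\}\le(2/\omega)e^{-R\Gamma}<1.$$
Thus $\mu\ge\Gamma-\log(2/\omega)/R\ge(1-\eta)\Gamma$. ∎

### B.2 Proof of Corollary 3.2

Draw $n+1$ independent examples and run Algorithm 1 on those in $H$. For an empty input, $\mathcal U=\emptyset$. Let $E_i$ be the event that example $i$ lies in $H$ but outside the certified set built from the other $n$ examples.

By Lemma A.1(2), $E_i$ can occur only if example $i$ is selected. So at most $M(\gamma)$ of these events occur. Each has probability $\mathbb E\,\mathbb P(H\setminus\mathcal U)$, which is therefore at most $M(\gamma)/(n+1)$. For every permitted $\mathbb Q$, the Cauchy–Schwarz inequality gives
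$$\mathbb Q(\mathcal U^c)-\mathbb Q(H^c)\le\mathbb Q(H\setminus\mathcal U)\le\sqrt{B\,\mathbb P(H\setminus\mathcal U)}.$$
Take the supremum and apply Jensen's inequality. ∎

### B.3 Proof of Corollary 3.3

Apply Theorem 3.1(b) to each nonempty prefix of $T$, taking $C'$ to be the whole prefix. If the learner errs on the next example, that example is outside the certified set of the prefix. By Lemma A.1(3), it is selected when Algorithm 1 runs on all of $T$. The first example is also selected. The number of errors is therefore at most $M(\gamma)$. ∎

## C Proof of Theorem 3.4

### C.1 A Rigid Configuration

Fix $\kappa=1/64$ and $\varepsilon=\kappa^2/8$, and let $k$ be a sufficiently large even integer. In the ball of radius $1/2$ in $\mathbb R^k$, choose a maximal set $b_0=0,b_1,\dots,b_N$ with pairwise distances at least $1/4$. A volume comparison gives $N+1\ge2^k$. Let $Z=-Z$ be a finite $(\varepsilon/k)$-net of the unit sphere $S^{k-1}$.

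Define the following labeled points in $\mathbb R^k\times\mathbb R^N$, all of norm at most 2.

- *Frame points:* $(z,0)$ for $z\in Z$ with label $+1$, and the origin with label $-1$.
- *Code points:* $(b_j,e_j)$ for $1\le j\le N$, with label $-1$.
- *Probes:* $p_J=(0,\mathbf 1_J/\sqrt k)$ for each $J\subseteq\{1,\dots,N\}$ of size $k/2$, with label $-1$.

For $A\subseteq\{1,\dots,N\}$, the *target* of a point with label $y$ is the set $\Sigma_y^A\subset\mathbb R^k\times\mathbb R$, where
$$\Sigma_+^A=S^{k-1}\times\{0\},\qquad \Sigma_-^A=\bigcup_{j=0}^N\{b_j\}\times\big[\kappa\,\mathbf 1\{j\in A\},\ \kappa\sqrt k/8\big].$$
These two sets are at distance at least $1/2$, and their elements have norm at most $\sqrt k$. Define
$$U_A(z,v)=(z,\ \kappa\langle\mathbf 1_A,v\rangle).$$
If $|A|=k$, then $\|U_A\|_F^2=(1+\kappa^2)k$.

**Lemma C.1.** *Given fewer than $2^{k^2/16}$ probes, there is a set $A$ of size $k$ such that $U_A$ maps these probes, and all frame and code points, into their targets.*

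*Proof.* Frame and code points are mapped into their targets for every $A$. A probe $p_J$ is mapped into its target if $|A\cap J|\le k/8$. For uniformly random $A$ of size $k$, this fails with probability at most $2^k(k/N)^{k/8}\le2^{-k^2/16}$. Apply a union bound. ∎

**Lemma C.2.** *Let $|A|=k$, and let $F(x)=Ux+a$ with $\|U\|_F^2\le(1+\kappa^2)k$. Suppose that $F$ maps every frame point, and all but at most $k/8$ code points, to within $\varepsilon$ of their targets. Then the last coordinate of $F(p_J)$ is at least $\kappa\sqrt k/3$ for some probe $p_J$.*

*Proof.* Write $F(z,0)=(Dz+a',u(z))$, where $D$ is a $k\times k$ matrix and $u$ is affine. The condition at the origin gives $\|a'\|\le1/2+\varepsilon$. Since $\|U\|_F\le k$, the conditions on $Z$ imply
$$\big|\,\|Dz+a'\|-1\,\big|\le2\varepsilon,\qquad|u(z)|\le2\varepsilon\qquad(z\in S^{k-1}).\tag{5}$$
The second inequality extends to the unit ball by convexity. The first rules out a unit vector in the kernel of $D$, so $D$ is invertible.

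If $a'\ne0$, choose a unit $z$ with $Dz=\theta a'/\|a'\|$ and $\theta>0$. Applying (5) to $\pm z$ and using $\|a'\|<1-2\varepsilon$ gives
$$\theta+\|a'\|\le1+2\varepsilon,\qquad\theta-\|a'\|\ge1-2\varepsilon.$$
Thus $\|a'\|\le2\varepsilon$ in all cases, and every singular value of $D$ is at least $1-4\varepsilon$. In particular, $\|D\|_F^2\ge(1-\kappa^2)k$, and so
$$\sum_{j=1}^N\|U(0,e_j)\|^2\le2\kappa^2k.$$
At most $512\kappa^2k=k/8$ indices therefore have $\|U(0,e_j)\|>1/16$.

Call $j$ *good* if $\|U(0,e_j)\|\le1/16$ and $F(b_j,e_j)$ is within $\varepsilon$ of its target. At least $N-k/4$ indices are good. For good $j$, choose $\pi(j)\in\{0,\dots,N\}$ such that $F(b_j,e_j)$ is within $\varepsilon$ of the segment of $\Sigma_-^A$ over $b_{\pi(j)}$. Then
$$\|Db_j-b_{\pi(j)}\|\le1/16+3\varepsilon.$$
Distinct indices satisfy $\|Db_j-Db_{j'}\|\ge1/4-\varepsilon>1/8+6\varepsilon$, so $\pi$ is injective. Its image misses at most $k/4+1$ values. Hence there is a set $J$ of $k/2$ good indices with $\pi(J)\subseteq A$.

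For $j\in J$, the last coordinate of $F(b_j,e_j)$ is at least $\kappa-\varepsilon$. Since $|u(b_j)|\le2\varepsilon$, the last coordinate of $U(0,e_j)$ is at least $\kappa-3\varepsilon$. The last coordinate of $F(p_J)$ is thus at least
$$(\kappa-3\varepsilon)\sqrt k/2-2\varepsilon\ge\kappa\sqrt k/3.\qquad∎$$

### C.2 Proof of Part (a)

Let $T$ consist of the examples $(x/2,y)$ for all labeled points $(x,y)$ above. Put $K=\sqrt{(1+\kappa^2)k}$ and
$$\varphi_A(\xi)=\sigma\big(\varepsilon-\operatorname{dist}(\xi,\Sigma_+^A)\big)-\sigma\big(\varepsilon-\operatorname{dist}(\xi,\Sigma_-^A)\big),\qquad g_A(\xi)=\frac{\varphi_A(2K\xi)}{4K}.$$
The head $g_A$ is 1-Lipschitz. We have $y\varphi_A=\varepsilon$ on $\Sigma_y^A$, and $y\varphi_A(\xi)>0$ only if $\xi$ is within $\varepsilon$ of $\Sigma_y^A$.

The network $g_\emptyset\circ(U_\emptyset/K)$ has margin $\varepsilon/(4K)$ on $T$. If $|C|<2^{k^2/16}$, Lemma C.1 gives a set $A$ of size $k$ for which $g_A\circ(U_A/K)$ has at least this margin on $C$.

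Suppose that $g_A\circ W'$ is correct on $T$, with $\|W'\|_F\le1$. Then $KW'$ maps every labeled point to within $\varepsilon$ of its target. By Lemma C.2, it also maps some probe to distance at least $(\frac13-\frac18)\kappa\sqrt k>\varepsilon$ from its target. This is a contradiction.

Choose the largest even $k$ with $\varepsilon/(4K)\ge\gamma$. Then $k=\Theta(\gamma^{-2})$ and $2^{k^2/16}=\exp\Omega(\gamma^{-4})$. ∎

### C.3 Proof of Part (b)

We embed the same configuration at a much finer scale. Put
$$\nu=\frac{\varepsilon}{6\sqrt k},\qquad\beta=\sqrt{\nu/k},\qquad\alpha=\frac{\kappa\sqrt\nu}{8}.$$
Let $T$ consist of the examples $(y\cdot(1,x)/3,\ y)$ for all labeled points $(x,y)$. For $|A|=k$ and $\zeta=(s,\xi)\in\mathbb R\times\mathbb R^{k+1}$, define
$$\psi_y^A(\zeta)=\sigma\big(\alpha s-\operatorname{dist}(\xi,\beta s\,\Sigma_y^A)\big),\qquad g_A(\zeta)=\tfrac14\big(\psi_+^A(\zeta)-\psi_-^A(-\zeta)\big).$$
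Each $\psi_y^A$ is positively homogeneous, vanishes when $s\le0$, and has Lipschitz constant at most $\alpha+1+\beta\sqrt k\le2$. Therefore $\mathcal G=\{g_A:|A|=k\}$ is an architecture. On the example made from $(x,y)$, the positive part of the margin of $g_A\circ W$ equals $\psi_y^A(W(1,x))/12$.

The first layer $W(s,x)=(s,0)$ shows that
$$\Gamma_{\mathcal G}(T)\ge(\alpha-\beta)/12\ge\alpha/24.$$

Let $C'$ contain all frame and code examples and fewer than $2^{k^2/16}$ probes. **We claim that every maximum-margin network on $C'$ errs on a probe.**

For the set $A$ of Lemma C.1, the map $W_A(s,x)=(s,\beta U_Ax)$ achieves $\psi_y^A=\alpha$ throughout $C'$. Take any maximum-margin network on $C'$, with head $g_{A'}$, and multiply its first layer by $\|W_A\|_F$. The resulting matrix $W$ satisfies
$$\|W\|_F^2\le1+(1+\kappa^2)\nu,\qquad\psi_y^{A'}(W(1,x))\ge\alpha\quad\text{on }C'.\tag{6}$$

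Write $W(1,x)=(s(x),\beta F(x))$, where $s(x)=s_0+\langle q,x\rangle$ and $F(x)=Ux+a$. On $C'$, (6) gives $s(x)\ge1$ and
$$\operatorname{dist}\big(F(x),s(x)\Sigma_y^{A'}\big)\le(\alpha/\beta)(s(x)-1).$$
Since $\alpha/\beta\le\sqrt k$ and target points have norm at most $\sqrt k$,
$$\operatorname{dist}\big(F(x),\Sigma_y^{A'}\big)\le2\sqrt k\,(s(x)-1)\quad\text{on }C'.\tag{7}$$

The origin gives $s_0\ge1$. The norm bound in (6) then yields
$$s_0\le1+\nu,\qquad\|q\|^2\le2\nu,\qquad\|U\|_F^2\le(1+\kappa^2)k.$$
Write $q=(q',q'')\in\mathbb R^k\times\mathbb R^N$. For $z\in Z$, the inequalities $s(\pm z,0)\ge1$ imply $|\langle q',z\rangle|\le\nu$. Hence $\|q'\|\le2\nu$. Also, at most $2/\nu\le k/8$ coordinates of $q''$ exceed $\nu$ in absolute value.

Consequently, $s(x)-1\le3\nu$ for all frame points and all but at most $k/8$ code points. By (7), $F$ maps these points to within $6\nu\sqrt k=\varepsilon$ of their targets. Lemma C.2 provides a probe $p$ for which the last coordinate of $F(p)$ is at least $\kappa\sqrt k/3$.

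We have $s(p)\le1+\nu+\sqrt{2\nu}\le4/3$. If $s(p)>0$, then
$$\operatorname{dist}\big(\beta F(p),\beta s(p)\Sigma_-^{A'}\big)\ge\beta\kappa\sqrt k\left(\tfrac13-\tfrac16\right)=\tfrac43\alpha\ge\alpha s(p).$$
Thus $\psi_-^{A'}(W(1,p))=0$, which also holds if $s(p)\le0$. The network errs on $p$, and the claim is proved.

Given $C$ with $|C|<2^{k^2/16}$, add all frame and code examples to obtain $C'$. For the online statement, present the frame and code examples first, and then repeatedly present a probe on which the current network errs. The claim permits at least $2^{k^2/16}$ such steps.

Finally, choose the largest even $k$ with $\alpha/24\ge\gamma$. Since $\alpha=\Theta(k^{-1/4})$, we have $k=\Theta(\gamma^{-4})$ and $2^{k^2/16}=\exp\Omega(\gamma^{-8})$. ∎

## D Proof of Theorem 3.5

Write a two-layer network as $f=\sum_j\epsilon_j\sigma(\langle v_j,\cdot\rangle)$ with $\epsilon_j\in\{\pm1\}$, and call $\sum_j\|v_j\|$ its *cost*. By the Cauchy–Schwarz inequality and rescaling of neurons, the normalized networks are exactly those representable with cost at most 1. Call a network *optimal for $C$* if it has minimum cost subject to margin at least 1 on $C$. Such networks exist by compactness whenever the constraints are feasible. After normalization, they are the maximum-margin networks on $C$.

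**The dataset.** Let $b=\sqrt k/8\ge20$. In $\mathbb R\times\mathbb R^k$, give label $+1$ to the points $(0,\pm e_i)$. Give label $-1$ to
$$q=(1/b,\,0)\qquad\text{and}\qquad p_u=(1/2,\ bu/k),\quad u\in\{\pm1\}^k.$$
The network $(x_0,x)\mapsto|\langle\mathbf 1,x\rangle|-3b\,\sigma(x_0)$ has margin 1 on this dataset $T$ and cost at most $3\sqrt k$. The best normalized margin is therefore at least $1/(3\sqrt k)$, and we may take $k=\lfloor1/(9\gamma^2)\rfloor$.

**A family of competitors.** Let $0<|C|<\frac12e^{k/800}$. For $r=0,1,2$, let $I_r$ be the set of indices $i$ such that exactly $r$ of the points $(0,\pm e_i)$ lie in $C$. Put
$$\iota=|I_1|/k,\qquad\Lambda=\sqrt{|I_1|+4|I_2|}.$$
Let $o\in\mathbb R^k$ carry the selected signs on $I_1$ and vanish elsewhere. By Hoeffding's inequality and a union bound, there is a vector $s$, with entries $\pm1$ on $I_2$ and zero elsewhere, such that $|\langle s,u\rangle|\le k/20$ for every $p_u\in C$.

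For $\xi\ge0$, define
$$f_\xi(x_0,x)=\sigma(\langle o/2+s,x\rangle)+\sigma(\langle o/2-s,x\rangle)-\xi b\,\sigma(x_0).$$
This network has cost $\Lambda+\xi b$, equals 1 on the positive examples of $C$, and satisfies $f_\xi(q)=-\xi$. The inequality $\sigma(a+a')+\sigma(a-a')\le2|a|+|a'|$ gives
$$f_\xi(p_u)\le b\,(\iota+1/20-\xi/2)\qquad(p_u\in C).$$
Hence $f_\xi$ has margin at least 1 on $C$ if $\xi\ge2\iota+1/5$ and, when $q\in C$, also $\xi\ge1$.

**A lower bound on the cost.** Suppose, for a contradiction, that every optimal network for $C$ has margin at least $1/2$ on $T$. Let $f$ be one of them. For each $i$,
$$\sum_{j:\epsilon_j=1}|v_{ji}|\ge f(0,e_i)+f(0,-e_i).$$
The right side is at least $3/2$ on $I_1$ and at least 2 on $I_2$. By the triangle inequality, the positive neurons cost at least
$$\sqrt{\tfrac94|I_1|+4|I_2|}=\sqrt{\Lambda^2+\tfrac54\iota k}\ \ge\ \Lambda+\frac{5\iota k/4}{4\sqrt k}\ \ge\ \Lambda+2\iota b.$$
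Here we used that the square root and $\Lambda$ are both at most $2\sqrt k$. The negative neurons cost at least $-bf(q)$. Therefore
$$\operatorname{cost}(f)\ge\Lambda+\big(2\iota-f(q)\big)b.\tag{8}$$

**Conclusion.** If $q\notin C$, then (8) and $f(q)\le-1/2$ show that $f$ costs more than the feasible network $f_{2\iota+1/5}$. So $q\in C$ and $f(q)\le-1$. Comparing (8) with the cost of $f_{\max\{1,\,2\iota+1/5\}}$ forces $\iota=0$ and shows that $f_1$ is optimal.

If some index $i$ lies in $I_0$, then $f_1(0,e_i)=0$. Otherwise $s\in\{\pm1\}^k$ and $f_1(p_s)=b/2>0$. In both cases the optimal network $f_1$ errs on $T$, which is the desired contradiction.

If $C$ contains $q$ and all positive examples, then (8) holds with $\iota=0$ without any assumption about the margin on $T$. So $f_1$ is optimal and errs on $p_s$. Presenting these $2k+1$ examples first, and then successive points $p_s$, forces at least $\frac12e^{k/800}-2k-1=\exp\Omega(\gamma^{-2})$ errors. ∎
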